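# Instrumental Variable Regression under Unknown Noisy Mixing: The Outcome Identifies the Latent Treatment Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for instrumental variable (IV) regression with a latent treatment usually assume that the observation determines the treatment. We replace this injective mixing function by an unknown noisy channel. The treatment is multivariate and confounded, and no noise distribution is known. The instrument and the observation alone then fail to identify the model. We show that a scalar outcome restores identifiability up to an affine map. For curved analytic effects, the channel may lose most of the information: an observation with $\binom{d+2}{2}+1$ possible values can suffice for a $d$-dimensional treatment. This result is always local, and it is global for scalar treatments and for convex effects, additive effects and effects with an optimum. For channels that are injective on distributions, and for broad classes of effects including all ReLU networks, we find the exact obstruction, which is a translation symmetry of the graph of the effect. Finally, we identify the channel and the nonlinear part of the effect when the instrument also acts directly on the outcome.

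## 1 Introduction

Regressing an outcome on a confounded treatment does not give its causal effect. IV regression removes the bias with an exogenous variable $A$ that moves the treatment [Newey et al., 1999]. When the treatment $Z$ is visible only through an image, a text or an assay $X$, the relation between $Z$ and $X$ has to be learned too.

Causal representation learning handles this when $X=g_0(Z)$ for an injective $g_0$. Saengkyongam et al. [2024] and Anonymous [2025] recover $Z$ up to an affine map from $(A,X)$, and then apply classical IV methods. The second paper, which is our starting point, suggests that its conclusions survive observation noise (Remark A.3 there). It also proposes to study instruments with a direct effect on the outcome.

Unknown noise creates a new ambiguity. Variation in $X$ given $A$ may come from the treatment or from its measurement, and only the first kind affects the outcome. Standard measurement error theorems separate the two by assuming that the outcome is independent of $A$ given $Z$. Confounding violates this assumption.

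We show that nonlinearity of the effect separates them even under confounding. Theorem 2.4 needs only a finite rank condition on the channel. Theorem 2.6 gives an exact criterion for injective channels. Theorem 2.8 drops the exclusion restriction.

## 2 Recovering Latent Treatments through a Noisy Channel

### 2.1 Data Generating Process

We observe $A\in\mathbb R^{d_A}$, $Y\in\mathbb R$, and $X$ in a standard Borel space. The treatment $Z\in\mathbb R^d$ is latent, and

$$\mathcal S_0:\begin{cases}Z:=M_0A+V\\ X\sim K_0(\cdot\mid Z)\\ Y:=f_0(Z)+U,\end{cases}\tag{1}$$

with $A\perp\!\!\!\perp(V,U)$ and $X\perp\!\!\!\perp(A,V,U)\mid Z$. The dependence between $U$ and $V$ is arbitrary. The unknowns are $d\ge 1$, $M_0$, $f_0$, the Markov kernel $K_0$ (the *channel*), and the law of $(V,U)$. The structural equations of Anonymous [2025] have $K_0(\cdot\mid z)=\delta_{g_0(z)}$ and $U=l(V)+\varepsilon$. Every model below satisfies the following.

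**Assumption 2.1.**

(i) $A$ has a positive density on $\mathbb R^{d_A}$, and $M_0$ has rank $d$.

(ii) $\mathbb E\,e^{c(|V|+|U|)}<\infty$ for some $c>0$, and $V$ has a density $p$ whose Fourier transform has no zeros.

(iii) $f_0$ is continuous and has polynomial growth.

A *competitor* is a model $\tilde{\mathcal S}$ of this form with the same law of $(A,X,Y)$ as $\mathcal S_0$. Since $X$ need not determine $Z$, we define identifiability for the whole model.

**Definition 2.2 (Affine equivalence).** $\tilde{\mathcal S}$ is *affinely equivalent* to $\mathcal S_0$ if $\tilde d=d$ and, for some invertible $R$, $c\in\mathbb R^d$ and $b\in\mathbb R$,

$$\tilde M=RM_0,\quad(\tilde V,\tilde U)\overset{d}{=}(RV+c,\,U-b),\quad\tilde f(Rz+c)=f_0(z)+b,\quad\tilde K(\cdot\mid Rz+c)=K_0(\cdot\mid z)\ \text{a.e.}$$

### 2.2 Identifiability of Latent Treatments

Call $s$ a *slope at infinity* of $f$ if $\nabla f(z_n)\to s$ along some sequence with $|z_n|\to\infty$.

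**Assumption 2.3.**

(i) **Curvature.** $f_0$ is real analytic, each of its derivatives has polynomial growth, its slopes at infinity form a null set, and $\det\nabla^2f_0\not\equiv0$.

(ii) **Second-order rank.** There are bounded measurable features $\varphi_1,\dots,\varphi_m\ge0$ such that $k(z):=\mathbb E[\varphi(X)\mid Z=z]\in\mathbb R^m$ is a real analytic Schwartz function. At some point $z$, the vectors $\partial^\gamma k(z)$, $|\gamma|\le2$, are linearly independent.

Polynomials and tanh, sigmoid and softplus networks satisfy (i) as soon as their Hessian is invertible at one point. Part (ii) allows finite-valued $X$ (Section 4). We say that two models *share a slope* if $M_0^\top\nabla f_0(z)=\tilde M^\top\nabla\tilde f(\tilde z)$ at some $z,\tilde z$ where the respective Hessians are invertible.

**Theorem 2.4 (Lossy channels).** *Let $\mathcal S_0$ and a competitor satisfy Assumption 2.3 with the same features. If they share a slope, they are affinely equivalent. They do share a slope in each of the following cases:*

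*(a) The closures of $\nabla f_0(\mathbb R^d)$ and $\nabla\tilde f(\mathbb R^{\tilde d})$ are convex. This always holds when $d=1$, and it holds for convex, concave and additive effects.*

*(b) Each of $f_0,\tilde f$ has a strict local extremum or a nondegenerate critical point.*

*(c) $\nabla f_0$ has dense range.*

*(d) For a fixed $z_0$ with $\nabla^2f_0(z_0)$ invertible, $\tilde M^\top\nabla\tilde f$ takes some value within $\epsilon$ of $M_0^\top\nabla f_0(z_0)$. Here $\epsilon>0$ depends only on $\mathcal S_0$ and $z_0$.*

By (d), every model in this class is locally identifiable.

*Proof Sketch:* In the Fourier transform over instrument and outcome, the confounded noise becomes a scalar factor common to all features. It cancels when features are compared. At high frequency, what remains concentrates on the treatment values with a prescribed slope. The leading term matches the two channels there, and the next term matches the two Hessians. See Appendix A.2.

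We next drop analyticity and ask more of the channel. For $u\in L^1(\mathbb R^d)$, let $K[u]:=\int K(\cdot\mid z)u(z)\,dz$. We call $K$ *complete* if $K[u]=0$ implies $u=0$. Let $\mathcal B:=\{\beta:\hat\beta\in C_c^\infty(\mathbb R^d)\}$.

**Assumption 2.5.** At least one of the following holds.

(P) **Piecewise polynomial effect.** There are polynomials $P_1,\dots,P_n$ with $f_0(z)\in\{P_1(z),\dots,P_n(z)\}$ for all $z$.

(S) **Effect smoother than the noise.** $f_0\beta\in p*L^1$ for all $\beta\in\mathcal B$.

(G) **Scalar Gaussian first stage.** $d=1$, and both $V$ and the competitor's $\tilde V$ are Gaussian.

Conditions (P) and (S) restrict only the true model. Condition (P) allows any noise law in Assumption 2.1, and (G) allows any effect. We say that $f$ has a *translation symmetry* if $\Delta_vf:=f(\cdot+v)-f$ is constant for some $v\ne0$.

**Theorem 2.6 (Complete channels).**

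*(a) Let $\mathcal S_0$ and a competitor have complete channels, and let Assumption 2.5 hold. If $f_0$ has no translation symmetry, the two models are affinely equivalent.*

*(b) If $f_0$ has a translation symmetry, then for every $M_0$ and every noise law there is a complete $K_0$ for which $\mathcal S_0$ has an inequivalent competitor with a complete channel.*

*Proof Sketch:* Test functions that vanish on the graph of $f_0$ give relations among the observed laws, which the competitor must also satisfy. These become equations for the ratio of the two characteristic functions of the noise. Without a symmetry, they force this ratio to be that of a deterministic shift. See Appendix A.3.

### 2.3 Causal Effect Identifiability

**Corollary 2.7.** *Under Theorem 2.4 or Theorem 2.6(a), the response $z\mapsto\mathbb E[Y\mid do(Z=z)]$ and the law of $Z$ given $(A,X,Y)$ are identified up to one common affine change of $z$. For each $a\in\mathbb R^{d_A}$, the law of the individual effect $f_0(Z+M_0a)-f_0(Z)$ given $(A,X,Y)$ is identified exactly.*

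*Proof.* Under Definition 2.2, $(A,X,Y,\tilde Z)$ has the law of $(A,X,Y,RZ+c)$, and $\tilde f(Rz+c)+\mathbb E\tilde U=f_0(z)+\mathbb EU$. Also $\tilde Ma=RM_0a$. ∎

Now let the instrument act on the outcome, as in anchor regression [Rothenhäusler et al., 2021]:

$$Y:=f_0(Z)+h_0(A)+U.\tag{2}$$

Here $h_0$ is unknown, continuous and of polynomial growth. For any $\theta\in\mathbb R^d$ and $b\in\mathbb R$, the data are unchanged by

$$(f_0,\ h_0,\ U)\mapsto\big(f_0+\theta\cdot z+b,\ \ h_0-\theta\cdot M_0a-b,\ \ U-\theta\cdot V\big).\tag{3}$$

**Theorem 2.8 (Direct effects).** *Let $\mathcal S_0$ and a competitor have outcome equations of the form (2) and complete channels. Assume (S) or (G), and assume $\Delta_v^Nf_0\not\equiv0$ for all $v\ne0$ and $N\ge1$. Then the models are affinely equivalent after a transformation (3). In particular, up to the affine change of $z$, the channel and the law of $V$ are identified, and $f_0$ is identified up to an added affine function.*

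For bounded $f_0$, the condition on $\Delta_v^N$ says only that $f_0$ has no period. The proof is in Appendix A.4.

**A note on related work:** The closest result is that of Schennach [2013] on Berkson errors. In our notation, it identifies $Z=A+V$, $X=g_0(Z)+\eta$, $Y=f_0(Z)+U$ with unknown noise laws. It assumes that $A,V,U,\eta$ are mutually independent and that $f_0$ and $g_0$ are both one-to-one. This excludes confounding and, for a continuous scalar effect, any $d>1$. Zhu et al. [2022] allow confounding, but use two measurements that each equal the treatment plus noise.

## 3 Why the Outcome Must Enter the Contrastive Objective

A representation learned from $(A,X)$ alone can mistake measurement noise for treatment variation.

**Proposition 3.1.** *Let $M_0A$, $V$ and $\eta$ be independent standard normal scalars, with $X=Z+\eta$ and $Y=Z^2+V$. Then $(A,X)$ follows a noiseless Gaussian model with latent $\hat Z=X$ and residual $\hat V=X-M_0A$. Population additive regression of $Y$ on $(\hat Z,\hat V)$ returns the effect $\frac35z^2$, up to a constant, instead of $z^2$.*

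The calculation is in Appendix B. So the two-phase control function method of Anonymous [2025] is inconsistent in this example, although Theorems 2.4 and 2.6 both identify the model.

One should instead fit the law of $(X,Y)$ given $A$ with a strictly proper criterion, such as likelihood or noise-contrastive estimation [Gutmann and Hyvärinen, 2010]. If the fitted class contains $\mathcal S_0$, every population optimum is a competitor. The theorems then apply whenever the class satisfies their hypotheses.

## 4 Examples

The following claims are verified in Appendix B.

**Finite observations.** Let $m=\binom{d+2}{2}$, and choose $c_1,\dots,c_m\in\mathbb R^d$ on no common quadric. Let $X\in\{0,\dots,m\}$ with $\mathbb P(X=j\mid Z=z)=e^{-|z-c_j|^2}/m$ for $j\ge1$. Then Assumption 2.3(ii) holds. Competitors need not have this parametric form. Thus two noisy bits can suffice for a scalar treatment, and $O(\log d)$ bits in dimension $d$.

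**Non-injective mixing with unknown noise.** Let $X=g(Z)+\eta$, where the independent noise $\eta$ has all moments. Let $g$ be analytic, with derivatives of polynomial growth and $|g(z)|\ge c|z|^\kappa-C$ for some $c,\kappa>0$. If its Jacobian has rank $d$ at one point, Assumption 2.3(ii) holds. Any two such models admit common features.

**Complete channels.** The channel $X=g(Z)+\eta$ is complete if $g$ is measurable and injective and the characteristic function of $\eta$ is nonzero on a dense set. So are conditionally independent Poisson counts with an injective vector of rates.

**Effects.** ReLU networks and splines satisfy (P). Condition (S) holds if $\hat f_0$ has compact support. It also holds if $f_0$ is smooth with derivatives of polynomial growth and $|\hat p(\xi)|\ge c(1+|\xi|)^{-N}$, as for Laplace or gamma noise.

## 5 Discussion and Conclusion

Latent IV regression does not require an observation that determines the treatment. A nonlinear outcome can calibrate an unknown channel despite confounding.

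The results concern population identifiability and give no rates. They use a linear first stage and an instrument of full support. We do not know whether the shared slope in Theorem 2.4 can be dropped for all effects when $d\ge2$, whether Assumption 2.5 can be dropped, or how small the alphabet of $X$ can be.

# Appendix

## A Theory

### A.1 Preliminaries

We drop the subscript $0$, write $q$ for the density of $\tilde V$, and use $\hat u(\xi)=\int e^{-i\xi\cdot z}u(z)\,dz$.

Since $\hat p$ is smooth and has no zeros, $p*\mathcal B=\mathcal B$. The space $\mathcal B$ is dense in the Schwartz space and in $L^1$. Testing against $\mathcal B$ therefore shows that, for $u$ of polynomial growth,

$$\int u(z)p(z-a)\,dz=0\ \text{ for a.e. }a\quad\Longrightarrow\quad u=0\ \text{ a.e.}\tag{4}$$

**Lemma A.1.** *If both channels are complete, or both satisfy Assumption 2.3(ii), then $\tilde d=d$ and $\tilde M=RM$ for an invertible $R$.*

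*Proof.* The maps $a\mapsto K[p(\cdot-Ma)]$ and $a\mapsto\tilde K[q(\cdot-\tilde Ma)]$ are continuous versions of the law of $X$ given $A=a$, so they coincide. If $\tilde Me=0$, both have period $e$.

If $K$ is complete, the integrable function $p$ then has period $Me$, so $Me=0$. Under Assumption 2.3(ii), the same argument applies to $b\mapsto\int k(z)p(z-b)\,dz$, which is integrable and nonzero. By symmetry, $\ker M=\ker\tilde M$. Both matrices have full row rank, so the claim follows. ∎

Replace $\tilde Z$ by $R^{-1}\tilde Z$, so that $\tilde M=M$. Use $Ma$ as the first $d$ coordinates of the instrument. Fix the remaining coordinates at a value for which the two conditional laws of $(X,Y)$ agree for almost every $Ma$. We may thus assume

$$Z=A+V,\qquad\tilde Z=A+\tilde V.$$

Put $W=(-V,U)$, $\Phi(\zeta)=\mathbb Ee^{i\zeta\cdot W}$ and $T\alpha(w)=\mathbb E\,\alpha(w+W)$, and define the tilded objects likewise. The exponential moment makes $\Phi$ and $\tilde\Phi$ real analytic on $\mathbb R^{d+1}$.

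Suppose $|\alpha(a,y)|$ is bounded by an integrable function of $a$. Compute $\int\mathbb E[\alpha(a,Y)1_E(X)\mid A=a]\,da$ in each model by substituting $z=a+V$. This gives

$$K\big[T\alpha(\cdot,f(\cdot))\big]=\tilde K\big[\tilde T\alpha(\cdot,\tilde f(\cdot))\big].\tag{5}$$

In particular,

$$K[p*\beta]=\tilde K[q*\beta]\qquad(\beta\in L^1).\tag{6}$$

**Lemma A.2.** *If $p=q$, then $K=\tilde K$ a.e. If moreover $K$ is complete and there are no direct effects, the models are affinely equivalent.*

*Proof.* Apply (4) to $K(E\mid\cdot)-\tilde K(E\mid\cdot)$ for $E$ in a countable generating algebra. This proves the first claim.

Equality of $\mathbb E[Y\mid A]$ and (4) show that $f-\tilde f$ is constant. Move this constant into $\tilde U$. Now (5) with $\alpha=\beta(a)e^{ity}$, together with completeness, gives

$$\mathbb E[\beta(z-V)e^{itU}]=\mathbb E[\beta(z-\tilde V)e^{it\tilde U}]$$

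for all $\beta\in\mathcal B$, $z$ and $t$. Hence $(V,U)$ and $(\tilde V,\tilde U)$ have the same law. ∎

### A.2 Proof of Theorem 2.4

Let $G=\{\nabla f(z):\det\nabla^2f(z)\ne0\}$, and define $\tilde G$ likewise. Both sets are open. Sharing a slope means $G\cap\tilde G\ne\emptyset$.

**Step 1: cancelling the noise.** Define

$$I(\zeta)=\int k(z)\,e^{i\zeta\cdot(z,f(z))}\,dz\in\mathbb C^m.$$

Since $k$ is integrable, Fubini's theorem gives $\int\mathbb E[e^{i\zeta\cdot(a,Y)}\varphi(X)\mid A=a]\,da=\Phi(\zeta)I(\zeta)$. Therefore

$$\Phi I=\tilde\Phi\tilde I.\tag{7}$$

The analytic function $\Phi$ is nonzero on a dense set. By continuity, the exterior product vanishes everywhere:

$$I\wedge\tilde I=0.\tag{8}$$

**Step 2: choosing slopes.** By analyticity, the rank condition in Assumption 2.3(ii) fails only on a null set, whose image under $\nabla f$ is null. The critical values of $\nabla f$ form a null set by Sard's theorem. The slopes at infinity form a null set by assumption. Choose $s_0\in G\cap\tilde G$ outside these three sets for both models.

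For $s$ in a small ball $O$ around $s_0$, the quantity $|\nabla f-s|$ is bounded below outside a compact set. After shrinking $O$, the solutions of $\nabla f(z)=s$ form finitely many distinct smooth branches $z_i(s)$. There is at least one branch, and on each the Hessian is invertible and the rank condition holds. The competitor has branches $\tilde z_j(s)$ with the same properties.

Label the branches so that $z_1(s_0)$ and $\tilde z_1(s_0)$ are lexicographically largest. After shrinking $O$, we have $z_1+\tilde z_1\ne z_i+\tilde z_j$ on $O$ whenever $(i,j)\ne(1,1)$.

The phase $\phi_i(s)=f(z_i(s))-s\cdot z_i(s)$ has gradient $-z_i(s)$. So $\phi_1+\tilde\phi_1-\phi_i-\tilde\phi_j$ has nonzero gradient, and its zero set is closed and nowhere dense. Replacing $O$ by a ball inside it, we obtain

$$\phi_1+\tilde\phi_1\ne\phi_i+\tilde\phi_j\quad\text{on }O,\qquad(i,j)\ne(1,1).\tag{9}$$

**Step 3: stationary phase.** Fix $s\in O$, take $\zeta=(-ts,t)$, and let $t\to\infty$. Away from the points $z_i(s)$, the quantity $|\nabla f-s|$ is bounded below. Since $k$ is Schwartz and the derivatives of $f$ have polynomial growth, repeated integration by parts shows that this region contributes $O(t^{-N})$ for every $N$.

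Near those points, the stationary phase expansion [Hörmander, 1990, Theorem 7.7.5] gives

$$t^{d/2}I(-ts,t)=\sum_j\gamma_je^{it\phi_j(s)}\Big(k(z_j)+t^{-1}Lk(z_j)\Big)+O(t^{-2}).$$

Here $\gamma_j\ne0$ does not depend on $t$, and

$$L=\tfrac i2\sum_{a,b}\big((\nabla^2f)^{-1}\big)_{ab}\,\partial_a\partial_b+\text{terms of order at most one}.\tag{10}$$

The coefficients of $L$ are scalars that depend only on derivatives of $f$ at the point.

Insert this expansion and its tilded version into (8). We get $E_0(t)+t^{-1}E_1(t)=O(t^{-2})$, where $E_0$ and $E_1$ are finite sums of exponentials with real frequencies $\phi_i+\tilde\phi_j$. Such a sum can tend to zero only if the total coefficient of each frequency vanishes. Hence $E_0=0$, and then $E_1=0$.

By (9), only the pair $(1,1)$ contributes to the frequency $\phi_1+\tilde\phi_1$. Write $\kappa=k\circ z_1$ and $\tilde\kappa=\tilde k\circ\tilde z_1$. Then

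$$\kappa\wedge\tilde\kappa=0,\qquad Lk(z_1)\wedge\tilde\kappa+\kappa\wedge\tilde L\tilde k(\tilde z_1)=0.$$

Both $\kappa$ and $\tilde\kappa$ are nonzero. So there is a smooth function $\theta$ without zeros on $O$ such that

$$\tilde\kappa=\theta\kappa,\qquad\tilde L\tilde k(\tilde z_1)-\theta\,Lk(z_1)\in\mathbb C\kappa.\tag{11}$$

**Step 4: the effects agree.** Let $H=\nabla^2f(z_1(s))$ and $\tilde H=\nabla^2\tilde f(\tilde z_1(s))$. Near the chosen branches, $k=\kappa\circ\nabla f$ and $\tilde k=(\theta\kappa)\circ\nabla\tilde f$. By (10) and the chain rule, modulo the span of $\kappa,\partial_1\kappa,\dots,\partial_d\kappa$,

$$Lk(z_1)\equiv\tfrac i2\sum_{a,b}H_{ab}\,\partial_a\partial_b\kappa,\qquad\tilde L\tilde k(\tilde z_1)\equiv\tfrac i2\,\theta\sum_{a,b}\tilde H_{ab}\,\partial_a\partial_b\kappa.$$

The rank condition is invariant under changes of coordinates, so the vectors $\partial^\gamma\kappa$, $|\gamma|\le2$, are independent. Since $H$ and $\tilde H$ are symmetric, (11) gives $H=\tilde H$ on $O$.

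The Jacobians of $z_1$ and $\tilde z_1$ are $H^{-1}$ and $\tilde H^{-1}$. Hence $\tilde z_1=z_1+v$ for a constant $v$, and $\nabla\tilde f(z+v)=\nabla f(z)$ on the open set $z_1(O)$. By analyticity, $\tilde f(\cdot+v)-f$ is constant on $\mathbb R^d$. Translating $\tilde Z$ and $\tilde U$, we may assume $\tilde f=f$. Then $\tilde z_1=z_1$ and $\tilde L=L$.

**Step 5: the noise laws and channels agree.** On $z_1(O)$ we have $\tilde k=\vartheta k$ with $\vartheta=\theta\circ\nabla f$. Modulo $\mathbb Ck$,

$$L(\vartheta k)-\vartheta Lk\equiv i\sum_{a,b}(H^{-1})_{ab}\,\partial_a\vartheta\,\partial_bk.$$

By (11) and the rank condition, $\nabla\vartheta=0$. So $\vartheta$ is constant, and analyticity gives $\tilde k=\vartheta k$ everywhere.

Equation (7) now reads $(\Phi-\vartheta\tilde\Phi)I=0$. Since $I(0)=\int k\ne0$, we have $\Phi=\vartheta\tilde\Phi$ near $0$. Thus $\vartheta=1$, and $\Phi=\tilde\Phi$ everywhere by analyticity. Lemma A.2 gives $K=\tilde K$ a.e. The models are affinely equivalent.

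**Step 6: the four cases.** Let $C$ and $\tilde C$ be the closures of the two gradient ranges. The Hessians are invertible on dense sets, so the open sets $G$ and $\tilde G$ are dense in $C$ and $\tilde C$. They therefore meet whenever $C\cap\tilde C$ has interior.

(a) Differentiating $\mathbb E[Y\mid A=a]$ gives $\mathbb E\nabla f(a+V)=\mathbb E\nabla\tilde f(a+\tilde V)$. By convexity this vector lies in $C\cap\tilde C$. If that convex set had no interior, it would lie in a hyperplane $\{s:v\cdot s=b\}$. Then (4) would give $\partial_vf\equiv b$, contradicting $\det\nabla^2f\not\equiv0$.

For scalar or additive effects, $C$ is a product of intervals. For a convex effect, it is the closure of the domain of the convex conjugate. The concave case follows by changing sign.

(b) Both gradient ranges contain a neighbourhood of $0$. At a nondegenerate critical point, this is the inverse function theorem. At a strict local minimum, $f(z)-s\cdot z$ attains its minimum over a small closed ball in the interior, for all small $s$. Maxima are treated in the same way.

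(c) Here $C\cap\tilde C=\tilde C\supset\tilde G$.

(d) For small $\epsilon$, the range of $\nabla\tilde f$ meets the open set $G$. By density, so does $\tilde G$. ∎

### A.3 Proof of Theorem 2.6

For part (a), Lemma A.2 shows that it suffices to prove that $q$ is a translate of $p$.

#### A.3.1 Case (P)

Suppose a continuous real function agrees at each point with a member of a finite family of complex polynomials. Take a minimal such family. The set on which the function differs from all other members is open and nonempty, so each member agrees with the function on an open set and is real. Conversely, a polynomial that agrees with the function on an open set belongs to every such family. The minimal family is therefore unique. We call its members the *pieces*.

Let $P_1,\dots,P_n$ be the pieces of $f$, and put $\psi(z,y)=\prod_i(y-P_i(z))$.

**Step 1: if $\psi(\cdot+e)=\psi$ with $e\in\mathbb C^{d+1}$, then $e=0$.** A polynomial with period $e$ satisfies $\partial_e\psi=0$. Taking real and imaginary parts, we may assume that $e=(v,b)$ is real. Evaluating at $y=P_i(z)$ gives

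$$(b-\partial_vP_i)\prod_{j\ne i}(P_i-P_j)=0.$$

So $\partial_vP_i=b$ for all $i$. The continuous function $\tau\mapsto f(z+\tau v)-\tau b$ then takes finitely many values and is constant. Since $f$ has no translation symmetry, $v=0$, and hence $b=0$.

**Step 2: differential equations for the noise.** Let $\Omega$ be a ball around $0$ on which $\Phi$ and $\tilde\Phi$ have no zeros. Put $\rho=\tilde\Phi/\Phi$ and $D=-i\partial_\zeta$. For $\chi\in C_c^\infty(\Omega)$, define the Schwartz function

$$\alpha(w)=\int e^{i\zeta\cdot w}\,\Phi(\zeta)^{-1}\,[\psi(-D)\chi](\zeta)\,d\zeta.$$

Integration by parts gives

$$T\alpha(w)=\psi(w)\int e^{i\zeta\cdot w}\chi\,d\zeta,\qquad\tilde T\alpha(w)=\int e^{i\zeta\cdot w}\chi\,[\psi(w+D)\rho]\,d\zeta.$$

The first function vanishes on the graph of $f$. By (5), completeness of $\tilde K$ and continuity, the second vanishes on the graph of $\tilde f$. Since $\chi$ is arbitrary,

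$$\psi(w+D)\rho=0\ \text{ on }\Omega,\quad\text{for every }w\text{ in the graph of }\tilde f.\tag{12}$$

**Step 3: solving them.** Let $J$ be the ideal of complex polynomials $Q$ with $Q(D)\rho=0$ on $\Omega$. It does not contain $1$, so it has a common zero by the Nullstellensatz. Let $x=(v,b)$ be any common zero.

By (12), $\tilde f(z)\in\{P_i(z+v)-b\}_i$ for all $z$. Thus $\tilde f$ is piecewise polynomial, with at most $n$ pieces. We can now exchange the models in Step 2, which shows that it has exactly $n$. Its polynomial $\tilde\psi$ therefore equals $\psi(\cdot+x)$.

By Step 1, this equation determines $x$. It also holds for $\bar x$. So $J$ has a single common zero, and this zero is real.

The Nullstellensatz now gives $(D_j-x_j)^N\rho=0$ for all $j$ and some $N$. Hence $e^{-ix\cdot\zeta}\rho$ is a polynomial on $\Omega$. With the models exchanged, the only common zero is $-x$, so $e^{ix\cdot\zeta}/\rho$ is a polynomial too. Their product is $1$, so both are constant.

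Thus $\tilde\Phi=e^{ix\cdot\zeta}\Phi$ on $\Omega$, and everywhere by analyticity. In particular, $q$ is a translate of $p$. ∎

#### A.3.2 Cases (S) and (G)

The next lemma allows direct effects, for use in Appendix A.4. Define

$$u_\xi(\omega)=\frac{\hat p(\xi-\omega)}{\hat p(\xi)},\qquad\tilde u_\xi(\omega)=\frac{\hat q(\xi-\omega)}{\hat q(\xi)},\qquad r=\frac{\hat q}{\hat p}.$$

Then $u_\xi(\omega)/\tilde u_\xi(\omega)=r(\xi)/r(\xi-\omega)$.

**Lemma A.3.** *Assume complete channels and (S) or (G). For every $\xi$ there is a constant $c_\xi$ such that, as distributions in $\omega$,*

$$u_\xi\hat f-\tilde u_\xi\hat{\tilde f}+\hat h-\hat{\tilde h}=c_\xi\delta_0.\tag{13}$$

*Proof.* Let $l(v)=\mathbb E[U\mid V=v]$. For $\beta\in\mathcal B$, put

$$\Psi=f\cdot(p*\beta)+p*(h\beta)+(lp)*\beta\in L^1.$$

Computing $\int\beta(a)\,\mathbb E[Y1_E(X)\mid A=a]\,da$ in both models gives

$$K[\Psi]=\tilde K[\tilde\Psi].\tag{14}$$

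Under (S), we have $\Psi=p*\beta'$ for some $\beta'\in L^1$, because $p*\beta$ and $(lp)*\beta$ lie in $\mathcal B=p*\mathcal B$. By (6), (14) and completeness, $\tilde\Psi=q*\beta'$.

Under (G), after exchanging the models if necessary, $q=\nu*p$ for a probability measure $\nu$. By (6), $K[u]=\tilde K[\nu*u]$ for $u\in\mathcal B$, and hence for all $u\in L^1$. So $\tilde\Psi=\nu*\Psi$.

In both cases $\hat\Psi/\hat p=\hat{\tilde\Psi}/\hat q$. With $\chi(\omega)=\hat\beta(\xi-\omega)$,

$$\frac{\hat\Psi(\xi)}{\hat p(\xi)}=(2\pi)^{-d}\big\langle u_\xi\hat f+\hat h,\ \chi\big\rangle+\frac{\widehat{lp}(\xi)}{\hat p(\xi)}\,\chi(0).$$

Since $\chi$ ranges over all of $C_c^\infty$, (13) follows. ∎

Now let $h=\tilde h=0$ and $g_j=\widehat{\partial_jf}$. Multiplying (13) by $i\omega_j/\tilde u_\xi$ shows that $\frac{r(\xi)}{r(\xi-\omega)}\,g_j(\omega)$ does not depend on $\xi$. Differentiate in $\xi$. Each component $\ell$ of $\nabla r/r$ then satisfies

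$$\big(\ell(\xi)-\ell(\xi-\omega)\big)\,g_j(\omega)=0\qquad\text{for all }\xi,j.\tag{15}$$

We claim that every smooth solution of (15) is constant.

First we reduce to bounded real solutions. Since $\partial_jf$ is real, conjugation and reflection give $(\bar\ell(\xi)-\bar\ell(\xi+\omega))g_j(\omega)=0$. Read this as an identity for the distribution $1\otimes g_j$ on $\mathbb R^{2d}$, which is invariant under $(\xi,\omega)\mapsto(\xi-\omega,\omega)$. This substitution shows that $\bar\ell$ satisfies (15), so we may take $\ell$ real. The difference $\arctan\ell(\xi)-\arctan\ell(\xi-\omega)$ is a smooth multiple of $\ell(\xi)-\ell(\xi-\omega)$. So we may also take $\ell$ bounded, and hence tempered.

Testing (15) against $\chi\in C_c^\infty$ gives $\ell*(\chi g_j)=\langle g_j,\chi\rangle\,\ell$. After the inverse Fourier transform, this reads

$$\big\langle g_j,\ (e^{ix\cdot\omega}-1)\chi\big\rangle\,\check\ell(x)=0.$$

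For each $x\in\operatorname{supp}\check\ell$, we get $(e^{ix\cdot\omega}-1)g_j=0$ for all $j$. This says that $\Delta_xf$ is constant, so $x=0$. Thus $\ell$ is a bounded polynomial, which proves the claim.

It follows that $\nabla r/r$ is constant. Since $r(0)=1$ and $r(-\xi)=\overline{r(\xi)}$, we have $r(\xi)=e^{-ic\cdot\xi}$ for a real vector $c$. So $q$ is a translate of $p$. ∎

#### A.3.3 Part (b)

Suppose $\Delta_vf\equiv b$ with $v\ne0$. Take any complete $K$ and set

$$K_0(\cdot\mid z)=\tfrac23K(\cdot\mid z)+\tfrac13K(\cdot\mid z+v).$$

If $K_0[u]=0$, then $2u=-u(\cdot-v)$, and taking $L^1$ norms gives $u=0$. So $K_0$ is complete.

Let $B$ be an independent Bernoulli$(1/3)$ variable. Consider the model with the same $M$ and $f$, channel $K$, and noise $(V+Bv,\,U-Bb)$. It satisfies Assumption 2.1, because $\frac23+\frac13e^{-iv\cdot\xi}\ne0$. Its treatment is $Z+Bv$ and its outcome is $f(Z)+U$, so it is a competitor. Affine equivalence would force $R$ to be the identity. This is impossible, since $V$ and $V+Bv$ have different covariances. ∎

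### A.4 Proof of Theorem 2.8

**Step 1: an affine relation at each frequency.** Subtracting the case $\xi=0$ from (13) removes the direct effects. Away from the origin,

$$(u_\xi-u_0)\hat f=(\tilde u_\xi-\tilde u_0)\hat{\tilde f}.\tag{16}$$

Fix a nonzero $\omega_0\in\operatorname{supp}\hat f$. Since $p$ is a density, $|\hat p(\omega_0)|<1$. Therefore $|u_0(\omega_0)|<1<|u_{\omega_0}(\omega_0)|$, and the same holds for $\tilde u$.

Taking $\xi=\omega_0$ in (16) gives $\hat{\tilde f}=\sigma\hat f$ near $\omega_0$, with $\sigma$ smooth and nonzero. Substitute this back into (16). A smooth function that annihilates a distribution vanishes on its support. So there are constants $e_0\ne0$ and $e_1$ with

$$u_\xi(\omega_0)=e_0\,\tilde u_\xi(\omega_0)+e_1\qquad\text{for all }\xi.\tag{17}$$

**Step 2: the intercept vanishes.** Since $p$ is real, $u_{\omega_0-\xi}(\omega_0)=1/\overline{u_\xi(\omega_0)}$, and likewise for $\tilde u$. Apply (17) at $\xi$ and at $\omega_0-\xi$. With $y=\overline{\tilde u_\xi(\omega_0)}$, we obtain

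$$(e_0/y+e_1)(\bar e_0y+\bar e_1)=1.$$

As a function of $\xi$, $y$ is continuous and nonconstant, so it takes infinitely many values. Comparing coefficients gives $e_1\bar e_0=0$, and hence $e_1=0$. Thus $r(\xi)/r(\xi-\omega_0)$ does not depend on $\xi$.

**Step 3: the channels agree.** The vectors $\omega$ for which $r(\xi)/r(\xi-\omega)$ is constant in $\xi$ form a closed subgroup $\Lambda$. By Step 2, it contains $\operatorname{supp}\hat f$.

Suppose $\Lambda\ne\mathbb R^d$. Then $e^{iv\cdot\omega}=1$ on $\Lambda$ for some $v\ne0$. The tempered distribution $\hat f$ has finite order $N$. It is annihilated by any smooth function whose derivatives up to order $N$ vanish on its support [Hörmander, 1990, Theorem 2.3.3, applied locally]. Hence $(e^{iv\cdot\omega}-1)^{N+1}\hat f=0$. This means $\Delta_v^{N+1}f=0$, contrary to assumption.

So $\Lambda=\mathbb R^d$ and $r(\xi+\omega)=r(\xi)r(\omega)$. As before, $r(\xi)=e^{-ic\cdot\xi}$ with $c$ real. Translate $\tilde Z$ so that $p=q$. Lemma A.2 gives $K=\tilde K$ a.e.

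**Step 4: the effects differ by an affine function.** Put $f_*=f-\tilde f$, $h_*=h-\tilde h$ and $l_*=l-\tilde l$. By (14), completeness and continuity, $\Psi=\tilde\Psi$. That is,

$$\int\big[f_*(z)+h_*(a)+l_*(z-a)\big]\,p(z-a)\,\beta(a)\,da=0$$

for all $z$ and all $\beta\in\mathcal B$. So for almost every $v$ with $p(v)>0$, we have $f_*(a+v)+h_*(a)+l_*(v)=0$ for almost every $a$, and by continuity for every $a$.

The group $\{v:\Delta_vf_*\text{ is constant}\}$ therefore contains the difference set of a set of positive measure. By Steinhaus's theorem it equals $\mathbb R^d$. The continuous function $f_*$ is thus affine.

Apply (3) to make $f=\tilde f$. Equality of $\mathbb E[Y\mid A]$ then makes $h-\tilde h$ constant on the whole original instrument space, and we move this constant into $\tilde U$. This move is itself a combination of (3) with an affine equivalence. Subtracting $h(A)$ from $Y$ and applying Lemma A.2 completes the proof. ∎

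## B Examples

**Proof of Proposition 3.1.** We have $\hat V=V+\eta$ and $Z\mid(X,\hat V)\sim\mathcal N(X-\hat V/2,\,1/2)$. Hence

$$\mathbb E[Y\mid X,\hat V]=X^2-X\hat V+\hat V^2/4+\hat V/2+1/2.$$

Also $\mathbb E[\hat V\mid X]=\frac23X$ and $\mathbb E[X\mid\hat V]=\hat V$, with constant conditional variances. It follows that $X\hat V-\frac25X^2-\frac35\hat V^2$ has constant conditional mean given $X$, and also given $\hat V$. The $X$-component of the additive projection of $Y$ is therefore $X^2-\frac25X^2$, up to a constant. ∎

**Networks.** The derivatives of the smooth networks listed after Assumption 2.3 have polynomial growth by the chain rule. These functions are definable in the real exponential field, which is o-minimal [Wilkie, 1996]. In such a structure, $\dim(\overline E\setminus E)<\dim E$ for every nonempty definable $E$ [van den Dries, 1998, Chapter 4, Theorem 1.8]. Take the $d$-dimensional set $E=\{(z/\sqrt{1+|z|^2},\nabla f(z))\}$. The slopes at infinity lie in a projection of $\overline E\setminus E$, so they form a null set.

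**Finite observations.** Use the indicators of $1,\dots,m$ as features. Then $\partial^\gamma k_j(0)=m^{-1}e^{-|c_j|^2}H_\gamma(c_j)$. The Hermite polynomials $H_\gamma$ with $|\gamma|\le2$ form a basis of the polynomials of degree at most two. No nonzero such polynomial vanishes at every $c_j$, which is the rank condition.

**Non-injective mixing.** The feature $e^{-|X-x|^2}$ gives $k_x(z)=n(g(z)-x)$, where $n(y)=\mathbb Ee^{-|y+\eta|^2}$. Both $n$ and $k_x$ are analytic Schwartz functions.

Let $g$ be an immersion at $z_0$. Suppose a nonzero combination of derivatives of order at most two at $z_0$ annihilates every $k_x$. The chain rule then gives $Q(\partial)n=0$ for a nonzero polynomial $Q$. This is impossible, because $\hat n\ne0$ near $0$. Hence finitely many $x$ give full rank. For two models, take the union of their lists of features.

**Complete channels.** For additive noise, $K[u]$ is the pushforward of $u\,dz$ under $g$, convolved with the law of $\eta$. If it vanishes, the Fourier transform of the pushforward vanishes on a dense set, and hence everywhere. Injectivity of $g$ gives $u=0$. For Poisson counts, the generating function of $K[u]$ gives the Laplace transform of the pushforward under the rate vector on $(0,1)^m$, where $m$ is the number of counts. The same conclusion follows.

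**Condition (S).** In both listed cases, $\widehat{f\beta}/\hat p$ is a Schwartz function.

## C Related Work

Saengkyongam et al. [2024] identify a latent treatment under an unknown first-stage noise law and deterministic injective mixing. Von Kügelgen et al. [2025] treat finitely many Gaussian shifts, also with a deterministic decoder. The usual reduction to the noiseless case [Khemakhem et al., 2020; Yi et al., 2026] requires the competing models to share their observation noise. Hälvä et al. [2021] allow unknown additive noise by exploiting structured dependence in the signal. Vollmer et al. [2026] allow a noisy treatment with a known error mechanism.

In the measurement error literature, Schennach [2007] uses a first stage like ours and Fourier transforms of generalized functions, with an unconfounded regressor. Hu and Schennach [2008] allow an unknown injective channel, but assume a known centring of that channel and conditional independence of outcome and instrument. Lemma A.3 builds on their idea of comparing two observable operators. Song et al. [2015] handle endogeneity with repeated measurements. That nonlinearity can replace side information appears, for classical errors without confounding, in Schennach and Hu [2013].

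Identity (8) is the cross-relation of multichannel blind deconvolution [Xu et al., 1995]. Here it is applied to measures carried by the graph of the causal effect, with the confounded noise in the role of the common unknown factor.
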